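# COMPUTABLE BOUNDS FOR V-GEOMETRIC ERGODICITY ABOVE THE CRITICAL SIZE OF THE MINORIZATION SET

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let a Markov kernel satisfy $PV\le\lambda V+b\mathbb 1_C$, with $PV\le K$ on $C$. Suppose that the $m$-step laws from any $x\in C$ and any $x'\in D\supseteq C$ overlap by $\epsilon$, and that $V\ge d$ outside $D$. Fort's computable bounds require $d>b/(1-\lambda)-\inf_CV$. We obtain explicit bounds, in total variation norm and in $V$-norm, under the weaker condition $d>d_c:=\min\{K,b/(1-\lambda^2)\}$, and we show that this threshold is exact. For $\lambda\ge1/2$, $\epsilon\le1/8$, $2\le b\le K$ and $d\ge2d_c$, the relaxation time in our bound is optimal up to a universal constant if $m\le1/(1-\lambda)$ or $d\ge b/(1-\lambda)$, and up to a squared logarithm otherwise. The universal constant is large.

*Mathematics Subject Classification:* 60J05, 60J10, 60J22.

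*Keywords:* $V$-geometric ergodicity, computable bounds, local Doeblin condition, worst-case rates.

## 1. INTRODUCTION

Let $(X_n)$ be a Markov chain with kernel $P$ on a measurable space $\mathcal X$. For a signed measure $\mu$, put $\|\mu\|_V:=\sup_{|f|\le V}|\mu(f)|$; the choice $V=1$ gives $\|\mu\|_{\rm TV}$. We seek bounds on $\|P^n(x,\cdot)-P^n(x',\cdot)\|$ in terms of the constants in the following two conditions, where $C\subseteq D$ are measurable sets.

**A1** There are $m\ge1$ and $\epsilon\in(0,1]$ such that $P^m(x,\cdot)\wedge P^m(x',\cdot)$ has mass at least $\epsilon$ for all $x\in C$, $x'\in D$.

**A2** There are a measurable $V:\mathcal X\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b<\infty$, $K\le\infty$, $0<d<\infty$ such that
$$PV\le\lambda V+b\mathbb 1_C,\qquad PV\le K\ \text{ on }C,\qquad V\ge d\ \text{ on }D^c. \tag{1}$$

The choice $K=\infty$ is allowed, and every $d$ is allowed if $D=\mathcal X$. Irreducibility and aperiodicity are not assumed. Throughout, $L:=1/(1-\lambda)$.

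Fort (2002, Corollaries 4 and 8) derives computable bounds from A1 and the drift inequality, provided that
$$\beta_*^{-1}:=\lambda+\frac b{\inf_CV+d}<1,\qquad\text{that is,}\qquad d>bL-\inf_CV. \tag{2}$$
This condition drives two independent copies of the chain to $(C\times D)\cup(D\times C)$. The resulting rate is $\beta_*^{\hat\tau}$, where $\hat\tau=\min\{1,-\log(1-\epsilon)/\log(\beta_*^mJ)\}$ and $J$ measures the growth of $V$ under the residual $m$-step kernel. A threshold of the same kind appears in the univariate-drift results of Rosenthal (1995), Roberts and Tweedie (1999), Douc, Moulines and Rosenthal (2004) and Hairer and Mattingly (2011). Pairwise overlap conditions such as A1 are studied by Roberts and Rosenthal (2001).

Renewal methods avoid (2), but use more structure. Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013) assume $m=1$, a common minorizing measure and strong aperiodicity. Baxendale's relaxation time is of order $L^3$, an order which he shows to be necessary in his renewal estimate. Jerison (2019) allows $m>1$ for reversible chains with nonnegative spectrum. We know of no earlier bound that covers A1–A2, without further structure, when $d$ is much smaller than $bL$.

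We improve Fort's computable bounds in three ways.

1. We replace (2) by the exact condition
$$d>d_c:=\min\{K,\ b/(1-\lambda^2)\}.$$
This follows from (2). Indeed $\lambda V\ge\inf V$ outside $C$, so $\inf_CV\le\lambda\inf_{D^c}V$, and (2) gives $(1+\lambda)\inf_{D^c}V>bL$. For fixed $b$, $K$ and $\inf_CV$, with $K<\infty$, the threshold drops from order $L$ to order $1$ as $\lambda\to1$.

2. We determine the worst-case relaxation time up to a universal constant, in the range given in Theorem 5. For instance, fix $m$, $\epsilon\le1/8$ and $2\le b\le K<\infty$, and let $\lambda\to1$. The worst case then has order $L^3/d^2$ for $2K\le d\le bL$. It passes from the cubic order of renewal theory to the linear order of coupling.

3. For $d\ge2bL$, where (2) holds, our rate has a lower bound that depends only on $m,\epsilon,\lambda$. Fort's rate has no such bound, because of $J$.

The gain concerns the hypotheses and the order of the rate. Our numerical constant is far too large to compete in Fort's numerical examples. Nor do we supersede her Theorems 1 and 6 for a particular chain whose bivariate hitting-time moments are known.

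Section 2 states the results. Section 3 contains the examples that prove optimality, and Section 4 proves the upper bounds. As in the renewal papers, we bound a resolvent on the unit circle and then move outwards. Since A1 supplies no regeneration, we obtain that bound from a quantitative form of the Perron–Frobenius maximum argument. Our use of A1 is akin to the local Poincaré inequality that Taghvaei and Mehta (2020) derive from minorization.

## 2. STATEMENTS OF THE RESULTS

### 2.1. Rate of convergence in total variation norm

For $d>d_c$, define $Q:=\max\{1,\ bL/(d-d_c)\}$ and $T:=T_1+T_2$, where
$$T_1:=\frac{L+\min\{m/\epsilon,\ L\log(1+bm)\}}{\epsilon},\qquad T_2:=Q^2\Big(L+\frac{\min\{m+L,\ mQ\}}{\epsilon}\Big).$$
The term $T_1$ accounts for metastability and $T_2$ for near-periodicity. Set
$$c:=10^{19},\qquad\beta:=e^{1/(cT)},\qquad\tau:=L/(cT).$$

**Theorem 1.** *Assume A1–A2 and $d>d_c$. For all $x,x'$ and $n\ge0$,*
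$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le cT\,\beta^{-n}\,\{V(x)\vee V(x')\}^{\tau}.$$

If $d\ge2bL$, then $Q=1$ and $T\le2L/\epsilon+2m/\epsilon^2$, whatever the values of $b$ and $K$.

**Remark 2.** The assumption $d>d_c$ may be replaced by $\inf_{x\in C}P(x,D)\ge\eta>0$, with $Q:=\max\{1,bL/(d\eta)\}$. Only Lemma 7 is affected, and the first case of its proof applies. This version covers Baxendale's hypotheses, with $D=C$ and $d=1$, and also allows any $m$ and pairwise overlap.

### 2.2. Rate of convergence in V-norm

**Corollary 3.** *Assume A1–A2 and $d>d_c$. For all $x,x'$ and $n\ge0$,*
$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le\lambda^n\{V(x)+V(x')\}+2bL\,cT\,\beta^{-n}\{V(x)\vee V(x')\}^{\tau}.$$

### 2.3. Optimality

For a finite irreducible aperiodic chain, let $\rho$ be the largest modulus of an eigenvalue other than $1$. Its relaxation time is $t(P):=1/\log(1/\rho)$. A bound with rate $\beta$ that holds for all $x,x'$ forces $t(P)\le1/\log\beta$.

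Following the worst-case viewpoint of Qin and Hobert (2021), let $T^*$ be the supremum of $t(P)$ over all such chains that satisfy A1–A2 with given $m,\epsilon,\lambda,b,K,d$. Theorem 1 gives $T^*\le cT$ when $d>d_c$. Since $V\ge1/\lambda$ outside $C$, there is no loss in assuming $d\ge1/\lambda$.

**Theorem 4.** *If $1/\lambda\le d\le d_c$, then $T^*=\infty$.*

**Theorem 5.** *There is a universal $c'>0$ with the following property. Let $\lambda\ge1/2$, $\epsilon\le1/8$, $2\le b\le K$ and $d\ge2d_c$.*

*(i) If $m\le L$ or $d\ge bL$, then $c'T\le T^*\le cT$.*

*(ii) In all cases, $c'T/\log^2\big(2+m/(\epsilon L)\big)\le T^*\le cT$.*

The restriction $b\le K$ is only a normalization, since $b$ can be replaced by $b\wedge K$ in (1). We do not claim that $T$ has the optimal order as $d\downarrow d_c$.

## 3. EXAMPLES

In this section, $\lesssim$ and $\asymp$ hide universal constants.

### 3.1. A reflecting random walk

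Fort (2002, Section 3.1) considers the walk on $\mathbb Z_+$ that steps down with probability $p>1/2$ and holds at $0$ with probability $\alpha$. She takes $C=\{0,1\}$ and $V(x)=r^{(x-1)\vee0}$, with $r=\sqrt{p/(1-p)}$. For $p=0.6$, condition (2) requires $D\supseteq\{0,\dots,8\}$.

Here $K=p+(1-p)r<r=V(2)$. So Theorem 1 applies for every $p>1/2$ and $\alpha>0$, with $D=C$, $m=1$ and $\epsilon=\alpha\wedge p$.

### 3.2. Two states: proof of Theorem 4

A similar chain appears in Taghvaei and Mehta (2020, Example 1). On $\{0,1\}$, let $P(1,0)=1$ and $P(0,0)=p\in(0,1)$. Take $C=D=\{0\}$, $V(0)=\lambda d_c$ and $V(1)=d_c$.

Condition A1 is trivial. Moreover $PV(1)=\lambda V(1)$ and $PV(0)\le d_c\le\min\{K,\lambda V(0)+b\}$, so A2 holds. The second eigenvalue is $p-1$. Let $p\to0$. ∎

### 3.3. Two wells: the term $T_1$

For the rest of Section 3, assume the hypotheses of Theorem 5. They give $d\ge2b$, $Q\asymp\max\{1,bL/d\}$ and $\log(1/\lambda)\asymp1/L$. Each chain below has $PV\le b$ on $C$, so it is admissible for all $K\ge b$.

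Take an irreducible finite chain with a distinguished state $0$ and invariant law $\pi_0$. Attach a sign, which flips independently with probability $p<1/2$ at each step made from $0$. Let $C=\{0\}\times\{\pm\}$ and $D=\mathcal X$.

On functions that are odd in the sign, the new kernel acts as the old matrix with row $0$ multiplied by $1-2p$. By Jensen's inequality for the stationary number of visits to $0$, this matrix has spectral radius at least $(1-2p)^{\pi_0(0)}$. Hence
$$t(P)\ge\frac1{\pi_0(0)\,|\log(1-2p)|}. \tag{3}$$

*First chain.* We modify the descending path of Qin and Hobert (2021, Theorem 5). The states are $0,\dots,N$, where $N=\lfloor\log(bm)/\log(1/\lambda)\rfloor\asymp L\log(1+bm)$. Define $q$ by $(1-q)^m=1-4\epsilon$, and let $p=q/2$. From $0$, jump to $N$ with probability $1/(2m)$, and otherwise stay. From $y\ge1$, jump to $0$ with probability $q$, and otherwise go to $y-1$. Then $V(y)=\lambda^{-y}$ satisfies A2.

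From $0$, the chain stays put for $m$ steps with probability at least $1/2$, and then carries either sign with probability at least $2\epsilon$. From $y\ge1$, it is at $0$ with its original sign at time $m$ with probability at least $4\epsilon\cdot\frac12\cdot\frac12$. So A1 holds. Since $1/\pi_0(0)=1+\frac1{2m}\sum_{k<N}(1-q)^k$, (3) gives
$$t(P)\gtrsim\epsilon^{-1}\big(m+\min\{N,m/\epsilon\}\big).$$

For $m=1$, this chain has $J\ge3\lambda b/8$, because the residual kernel still sends $0$ to $N$ with probability at least $3/8$. Thus Fort's rate tends to $1$ as $b\to\infty$, while our $T$ stays bounded.

*Second chain.* If $L\ge4m$, use two states. Move from $0$ to $1$ surely, and from $1$ to $0$ with probability $2/L$. Take $V(0)=1$, $V(1)=2$ and $p=2\epsilon$. Then A2 holds, and A1 follows from $(1-2/L)^m\ge1/2$. As $\pi_0(0)\le2/L$, we get $t(P)\gtrsim L/\epsilon$.

Together, the two chains show that
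$$T^*\gtrsim T_1+m/\epsilon. \tag{4}$$
This proves Theorem 5 when $Q$ is below any fixed universal constant, and in particular when $d\ge bL$.

### 3.4. Noisy rotations: the term $T_2$

Now let $Q$ exceed a large universal constant. The following chains, and the location of their slow eigenvalue, develop the nearly periodic example of Baxendale (2005, Section 3.1); see also Jerison (2019, Section 1.6).

**Lemma 6.** *In a finite irreducible aperiodic chain, let the return time to some state be $N+S$, with $N\ge2$ deterministic. If $\Sigma:=\mathbb E[S^2e^{8|S|/N}]\le10^{-4}N^2$, then $t(P)\ge N^3/(400\Sigma)$.*

*Proof.* Put $\bar N=N+\mathbb ES\in[0.99N,1.01N]$ and $r=300\Sigma/N^2$. For $|u|\le8$, Taylor's formula and Jensen's inequality show that $\mathbb Ee^{uS/N}$ and $e^{u\mathbb ES/N}$ both lie within $32\Sigma/N^2$ of $1+u\mathbb ES/N$. Taking $u=\omega N/\bar N$, we get on the circle $|\omega-2\pi i|=r$
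$$|\mathbb Ee^{\omega(N+S)/\bar N}-e^\omega|<r/2\le|e^\omega-1|.$$
Rouché's theorem yields $z=e^{\omega/\bar N}\ne1$ with $\mathbb Ez^{N+S}=1$ and $|z|\le e^{r/\bar N}$. If $\sigma$ is the hitting time of the given state, then $y\mapsto\mathbb E_yz^\sigma$ is an eigenfunction with eigenvalue $1/z$. So $t(P)\ge\bar N/r$. ∎

Put $N=\lfloor\log2/\log(1/\lambda)\rfloor\asymp L$ and $\gamma=b/(4d)\le1/8$. Then $N\gamma\asymp Q$, and we may assume $8/N\le\gamma/2$.

Both chains have inner states $x_j$, which form $C=D$, and outer states $y_1,\dots,y_{N-1}$, with the convention $y_N=x_0$. An inner state exits with probability at most $\gamma$, and an outer state moves to a higher index. Hence A2 holds with $V(x_j)=1$ and $V(y_j)=d\lambda^{j-N}\in[d,2d]$ for $j<N$.

*Third chain.* The inner states are $x_0,\dots,x_{N-1}$, with $x_N=x_0$, and $y_j$ moves to $y_{j+1}$. From $x_j$, first reset $j$ to $0$ with probability $q$. Then go to $y_{j+1}$ with probability $\gamma$, and to $x_{j+1}$ otherwise. Choose $q$ by $(1-q)^n=1-2\epsilon$, where $n=\min\{m,\lfloor1/(2\gamma)\rfloor\}$.

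Drive two copies started in $D$ by the same coins. With probability at least $(1-\gamma)^n2\epsilon\ge\epsilon$, the first $n$ steps contain a reset and no exit, and the copies merge. This proves A1.

The return time to $x_0$ is $N+S$, where $S$ is the time of the last reset, or $0$ if there is none. For $k\ge1$ we have $\mathbb P(S=k)\le q(1-\gamma)^k$ and $\mathbb P(S\ge k)\le(1-\gamma)^k$. Hence $\Sigma\lesssim\gamma^{-2}\min\{1,q/\gamma\}$. Since $q\asymp\epsilon/n$, Lemma 6 gives
$$t(P)\gtrsim Q^2\big(L+\min\{L,mQ\}/\epsilon\big).$$
This has the order of $T_2$ when $m\le8L$. With (4), it proves Theorem 5(i), and also (ii) when $m<8N$.

*Fourth chain.* Let $m\ge8N$, so that $T_2\lesssim Q^2m/\epsilon$. Put $k=\lfloor m/(8N)\rfloor$ and define $p$ by $(1-p)^k=1-4\epsilon$. Then $p\le1/2$ and $p\asymp\epsilon L/m$. Let $M=\lceil\gamma^{-1}\log(1/p)\rceil$. If $M/N$ exceeds a small universal constant, then $Q\lesssim\log(1/p)$, and (ii) follows from (4).

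Otherwise, take inner states $x_0,\dots,x_M$. From $x_j$, go to $y_{j+1}$ with probability $\gamma$, and to $x_{(j+1)\wedge M}$ otherwise. The state $y_j$ moves to $y_{j+1}$, except that with probability $p$ the state $y_{M+1}$ moves to $y_{M+2+U}$, with $U$ uniform on $\{1,\dots,2M\}$.

The return time to $y_{M+1}$ is $N+(G-M)_+-\xi U$. Here $\mathbb P(G\ge j)=(1-\gamma)^j$, $\xi$ is Bernoulli$(p)$, and $G,\xi,U$ are independent. Thus $\Sigma\lesssim(1-\gamma)^M\gamma^{-2}+pM^2\lesssim pM^2$, and Lemma 6 gives
$$t(P)\gtrsim\frac{Q^2m}{\epsilon\log^2(1/p)}.$$

It remains to check A1. Two copies started in $D$ with the same exit coins reach $y_{M+1}$ at times differing by at most $M$. Give them the same $(G,\xi)$ in successive cycles. In the first cycle with $\xi=1$, couple the variables $U$ so as to cancel the offset with probability at least $1/2$. Given all the $G$'s, cancellation occurs within $k$ cycles with probability at least $2\epsilon$.

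These cycles end by time $\sum_{i=0}^k(N+G_i)$, which has mean at most $2N(k+1)\le m/2$. So the copies agree at time $m$ with probability at least $\epsilon$. Theorem 5 is proved. ∎

## 4. PROOFS OF THE UPPER BOUNDS

Assume A1–A2 and $d>d_c$. Iterating (1) gives $P^nV\le\lambda^nV+bL$, so $bL\ge1$; also $C\ne\emptyset$. We shall use repeatedly that
$$bL/d\le Q,\qquad Q^2L\le T,\qquad Qm/\epsilon\le T.$$

The idea is as follows. If $f\approx wPf$ with $|w|=1$ and $w\ne1$, then, starting where $|f|$ is nearly maximal, $f(X_k)$ rotates for a long time. Condition A1 keeps $f$ near a single value at most visits to $D$. So the chain spends much time outside $D$, and this requires many visits to $C$. Since $d>d_c$, many of these are followed at once by a visit to $D$. But such pairs of visits are rare for a rotating $f$.

### 4.1. Two consequences of the drift condition

**Lemma 7.** *For every $x$ and every bounded stopping time $S$,*
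$$\frac{bL}d\,\mathbb E_x\sum_{k<S}\mathbb 1_C(X_k)\le Q\Big(\mathbb E_x\sum_{k<S}\mathbb 1_C(X_k)\mathbb 1_D(X_{k+1})+\frac{LV(x)}d\Big).$$

*Proof.* Put $\eta=1-d_c/d$, so that $bL/(d\eta)\le Q$. If $d_c=K$, Markov's inequality gives $P(y,D)\ge\eta$ on $C$, and the claim follows.

Otherwise $d_c=b/(1-\lambda^2)$. Let $\Phi=V-(1-\lambda)d\,\mathbb 1_{D^c}$. Then $\Phi\ge\lambda V$, so $P\Phi\le\Phi$ outside $C$. For $y\in C$, use $V\ge(PV-b)/\lambda$ and $PV(y)\ge d\,P(y,D^c)$ to get
$$P\Phi(y)-\Phi(y)\le\frac{b-(1-\lambda^2)d\,P(y,D^c)}\lambda=\frac{(1-\lambda^2)d}\lambda\{P(y,D)-\eta\}.$$
Apply optional stopping, together with $0\le\Phi\le V$ and $\lambda/(1-\lambda^2)\le L$. ∎

Let $\sigma:=\inf\{k\ge0:X_k\in C\}$. The next bound does not involve the starting value of $V$.

**Lemma 8.** *Let $\mu$ be a finite measure and $\alpha\in(0,1]$. Let $G$ be a measurable set such that $P^m(y,\cdot)\wedge\mu$ has mass at least $\alpha$ for all $y\in G$. Then, for all $x$,*
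$$\mathbb E_x\sum_{k<\sigma}\mathbb 1_G(X_k)\le2600\,\mu(\mathcal X)\,(L/\alpha+m/\alpha^2).$$

*Proof.* We may assume $G\neq\emptyset$, so $\mu(\mathcal X)\ge\alpha$. For $z\in\mathcal X$, set
$$\xi_k^z=\mathbb 1_{k<\sigma}\frac{V(X_k)}{V(X_k)+V(z)}.$$
By concavity and (1), $\mathbb E[\xi^z_{k+1}\mid\mathcal F_k]\le\xi^z_k-\xi^z_k(1-\xi^z_k)/L$. In particular, $1-\xi^z$ is a submartingale with values in $[0,1]$. Hence $\mathbb E_x(\xi^z_{k+m}-\xi^z_k)^2\le\mathbb E_x(1-\xi^z_{k+m})^2-\mathbb E_x(1-\xi^z_k)^2$. Summing over $k$,
$$\sum_k\mathbb E_x[\xi_k^z(1-\xi_k^z)]\le L,\qquad\sum_k\mathbb E_x(\xi^z_{k+m}-\xi^z_k)^2\le m. \tag{5}$$
Also $\sum_k\mathbb P_x(k<\sigma\le k+m)\le m$.

We claim that, for the chain started at $y\in G\setminus C$, one of the following holds:

- (a) $\mathbb P_y(\sigma\le m)\ge\alpha/2$;
- (b) $\int\mu(dz)\,\xi_0^z(1-\xi_0^z)\ge\alpha/27$;
- (c) $\int\mu(dz)\,\mathbb E_y(\xi_m^z-\xi_0^z)^2\ge\alpha^2/2592$.

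If (a) fails, then $\nu:=\mathbb P_y(X_m\in\cdot,\ \sigma>m)\wedge\mu$ has mass at least $\alpha/2$. So one of the sets $\{V\le V(y)/2\}$, $\{V(y)/2<V<2V(y)\}$, $\{V\ge2V(y)\}$ has $\nu$-mass at least $\alpha/6$.

For the middle set, $\xi_0^z(1-\xi_0^z)\ge2/9$, which gives (b). For the first set, the pairs $(z,z')$ with $V(z')\le V(z)\le V(y)/2$ have $\nu\otimes\nu$-mass at least $\alpha^2/72$. If $X_m=z'$ and $\sigma>m$, then $\xi_0^z\ge2/3$ and $\xi_m^z\le1/2$, which gives (c). The third set gives (c) in the same way, using the pairs with $V(z')\ge V(z)\ge2V(y)$.

By the Markov property and (5), the expected number of visits to $G$ before $\sigma$ is therefore at most $2m/\alpha+\mu(\mathcal X)(27L/\alpha+2592m/\alpha^2)$. ∎

### 4.2. Approximate eigenfunctions

Set $\kappa=1/3000$, $\delta=3\kappa=10^{-3}$ and $\Omega=1+\kappa V/(bL)$. Then
$$P^n\Omega\le1+\kappa+\lambda^n(\Omega-1)\le(1+\kappa)\Omega. \tag{6}$$
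Let $\mathcal E$ be the Banach space of complex measurable functions with $\|f\|:=\sup|f|/\sqrt\Omega<\infty$. By (6), $\|P^n\|\le\sqrt{1+\kappa}$ on $\mathcal E$.

Throughout Sections 4.2 and 4.3, fix $w$ with $|w|=1$, an integer $H\ge10^6T$, and $f\in\mathcal E$ such that
$$\|f\|=1,\qquad\|f-wPf\|\le s:=\frac{\kappa}{9H}=\frac1{27000H}. \tag{7}$$
Write $\theta=|\arg w|\in[0,\pi]$, $g=f-wPf$, and
$$Y_k=w^kf(X_k),\qquad v(x)=\mathbb E_x|Y_m-Y_0|^2,\qquad\varphi=P|f|^2-|Pf|^2+3H|g|^2\ge0.$$

The process $Y_k+\sum_{i<k}w^ig(X_i)$ is a martingale whose increments have conditional variance $(P|f|^2-|Pf|^2)(X_k)$. By the inequalities of Doob and Cauchy–Schwarz, for all $x$ and $n\le3H$,
$$\mathbb E_x\max_{k\le n}|Y_k-Y_0|^2\le5\sum_{k<n}P^k\varphi(x),\qquad v\le2\sum_{k<m}P^k\varphi. \tag{8}$$
The triangle inequality in $L^2\big(P^m(x,\cdot)\wedge P^m(x',\cdot)\big)$ and A1 give
$$\sqrt\epsilon\,|f(x)-f(x')|\le\sqrt{v(x)}+\sqrt{v(x')}\qquad(x\in C,\ x'\in D). \tag{9}$$

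Call $x_0$ *extremal* if $|f(x_0)|^2\ge(1-\kappa)\Omega(x_0)$. Such points exist. Below, $\mathbb P$ and $\mathbb E$ refer to the chain started at an arbitrary extremal point $x_0$.

**Lemma 9.** *We have $V(x_0)\le4bL$ and $\sum_{k<3H}\mathbb E\varphi(X_k)\le\delta$.*

*Proof.* Since $|Pf|=|f-g|$, we have $\varphi\le P|f|^2-|f|^2+(2s+3Hs^2)\Omega$. Put $n=3H$ and $u=V(x_0)/(bL)$. Then $\lambda^n\le1/20$ and $n(2s+ns^2)(1+\kappa)\le\kappa$. Telescoping and using (6),
$$0\le\sum_{k<n}\mathbb E\varphi(X_k)\le P^n\Omega(x_0)-(1-2\kappa)\Omega(x_0)\le3\kappa-\tfrac34\kappa u.\qquad∎$$

Let $\zeta:=\inf\{k:|Y_k-Y_0|>1/10\}$. Lemma 9 and (8) give
$$\mathbb P(\zeta>H)\ge\tfrac12,\qquad|Y_k|\ge0.89\ \text{ for }k<\zeta,\qquad\sum_{k<2H}\mathbb Ev(X_k)\le2m\delta. \tag{10}$$

**Lemma 10.** *There is $a\in f(C)$, not depending on $x_0$, such that $B:=\{y\in D:|f(y)-a|\ge1/3\}$ satisfies*
$$\mathbb E\sum_{k<H}\mathbb 1_{B\cap C}(X_k)\le m/\epsilon,\qquad\mathbb E\sum_{k<H}\mathbb 1_B(X_k)\le12000\,T.$$

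*Proof.* By (10),
$$\mathbb E\,\#\{k<H:v(X_k)\ge\epsilon/72\}\le m/\epsilon. \tag{11}$$
Let $v_0=\inf_Cv$. If $v_0<\epsilon/36$, take $a=f(y_0)$ with $y_0\in C$ and $v(y_0)\le\epsilon/36$. By (9), $v\ge\epsilon/36$ on $B$, and (11) gives both claims.

Now let $v_0\ge\epsilon/36$. Take $a=f(y_0)$ with $y_0\in C$ and $v(y_0)\le2v_0$. The first claim again follows from (11).

Cut time into consecutive steps, beginning at $0$. A step that starts in $C$ is *long* and lasts $m$ units. Any other step is *short* and lasts one unit. Let $N$ and $N'$ count the long and the short steps that start before $H$. Long steps are disjoint, so (8), the strong Markov property and Lemma 9 give
$$\mathbb EN\le2\delta/v_0\le1/\epsilon. \tag{12}$$

We first show that $L\log(1+bm)>m/\epsilon$. In conditional mean, $\log V$ decreases by at least $1/L$ in a short step, and increases by at most $\log(1+bm)$ in a long one. Since $\log V\ge0$ and $H\le N'+mN$, optional stopping yields
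$$H\le L\log(4bL)+\{m+L\log(1+bm)\}/\epsilon.$$
Suppose that $L\log(1+bm)\le m/\epsilon$. As $\log(1+bm)\ge bm/(1+bm)$, this gives $bL\le(1+bm)/\epsilon$. Hence $\log(4bL)\le\log(1+bm)+2/\epsilon$, and so $H\le2T$, a contradiction. Therefore $T_1=L/\epsilon+m/\epsilon^2$.

Let $A=\{z:|w^mf(z)-a|\ge1/6\}$ and $\mu=P^m(y_0,\cdot\cap A)$. By Chebyshev's inequality, $\mu(\mathcal X)\le\min\{1,72v_0\}$. For $y\in G:=B\cap\{v<\epsilon/72\}$, the same inequality gives $P^m(y,A^c)\le36v(y)\le\epsilon/2$. By A1, Lemma 8 applies to $G$ with $\alpha=\epsilon/2$.

Use that lemma at time $0$ and at the end of each of the $N$ long steps. Add the time spent in long steps and the visits counted in (11). By (12),
$$\mathbb E\sum_{k<H}\mathbb 1_B(X_k)\le\frac{2m}\epsilon+10400\,T\mu(\mathcal X)(1+\mathbb EN)\le2T+10400\,T(1+144\delta)\le12000\,T.\qquad∎$$

**Lemma 11.** *Let $\theta>0$, $h=\min\{\lfloor L\rfloor,\lfloor\pi/\theta\rfloor\}$ and $\Pi=\sum_{k<H\wedge\zeta}\mathbb 1_C(X_k)\mathbb 1_D(X_{k+1})$. Then*
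$$Q\,\mathbb E\Pi\le\frac{2.5}{h\theta}\,H^{2/3}T^{1/3}.$$

*Proof.* Cover $[0,H)$ by the blocks $[ih,ih+h)$, where $0\le i<n:=\lceil H/h\rceil\le2H/h$. Put $Z_i=\max_{0\le k\le h}|Y_{ih+k}-Y_{ih}|$. By (8) and Lemma 9,
$$\sum_i\mathbb EZ_i\le\sqrt{5\delta n}\le0.1\sqrt{HL}/h.$$

Call an index $k$ counted in $\Pi$ *$r$-quiet* if $v(X_k)\vee v(X_{k+1})\le\epsilon r^2$. Suppose that block $i$ contains $r$-quiet indices, the first being $k$ and the last $k'-1$. Then $X_k\in C$ and $X_{k'}\in D$, so $|f(X_k)-f(X_{k'})|\le2r$ by (9). Moreover
$$(w^{k'-k}-1)Y_k=Y_{k'}-Y_k+w^{k'}\{f(X_k)-f(X_{k'})\}.$$
Since $(k'-k)\theta\le\pi$, the left side has modulus at least $0.89\cdot\frac2\pi(k'-k)\theta$. Consequently,
$$\text{block }i\text{ contains at most }4(Z_i+r)/\theta\text{ indices that are }r\text{-quiet}. \tag{13}$$
This holds pathwise for every $r\ge0$. We use it in two ways.

First take $r=\frac1{10}(m/(\epsilon H))^{1/3}$. By (10), the expected number of counted indices that are not $r$-quiet is at most $4m\delta/(\epsilon r^2)=0.4H^{2/3}(m/\epsilon)^{1/3}$. Using (13) and $h\theta\le\pi$,
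$$h\theta\,\mathbb E\Pi\le0.4\sqrt{HL}+2.1\,H^{2/3}(m/\epsilon)^{1/3}. \tag{14}$$

Next take in block $i$ the random value $r_i=\max_{0\le k\le h}\sqrt{v(X_{ih+k})/\epsilon}$, for which every counted index is quiet. Put $\Gamma_i=\sum_{k<h+m}\varphi(X_{ih+k})$. By (8), $v(X_{ih+k})\le2\mathbb E[\Gamma_i\mid\mathcal F_{ih+k}]$ for $0\le k\le h$. The maximal inequality gives $\mathbb P(r_i>t)\le2\mathbb E\Gamma_i/(\epsilon t^2)$, and hence $\mathbb Er_i\le2\sqrt{2\mathbb E\Gamma_i/\epsilon}$.

Each time occurs in at most $2+m/h$ of the sums $\Gamma_i$, so $\sum_i\mathbb E\Gamma_i\le2\delta(L+m)/h$. By Cauchy–Schwarz and (13),
$$h\theta\,\mathbb E\Pi\le0.4\sqrt{HL}+0.8\sqrt{H(L+m)/\epsilon}. \tag{15}$$

Finally, $Q^2L\le T\le H$. By the definition of $T_2$, either $Q^3m/\epsilon\le T$ or $Q^2(L+m)/\epsilon\le T$. Use (14) in the first case and (15) in the second. ∎

### 4.3. The key estimate

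Let $a$ be as in Lemma 10. Let $\vartheta_t\in[0,\pi]$ be the angle between $w^ta$ and $f(x_0)$, with $\vartheta_t=\pi$ if $a=0$.

**Proposition 12.** *Under (7), for every extremal $x_0$, the set $F:=\{0\le t<H:\vartheta_t\ge\pi/3\}$ has at most $H/4$ elements.*

*Proof.* If $k<\zeta$ and $\vartheta_k\ge\pi/6$, then
$$|f(X_k)-a|=|Y_k-w^ka|\ge|Y_0|/2-1/10\ge1/3.$$
At such times, $X_k\in D$ implies $X_k\in B$. By (10) and Lemma 10,
$$\frac{\#F}2\le\sum_{t\in F}\mathbb P(t<\zeta)\le12000\,T+\sum_{t\in F}\mathbb P(X_t\notin D,\ t<\zeta).$$
Put $p_k=\mathbb P(X_k\in C,\ k<\zeta)$. Iterating (1),
$$d\,\mathbb P(X_t\notin D,\ t<\zeta)\le\mathbb E[V(X_t);\ t\le\zeta]\le\lambda^tV(x_0)+b\sum_{k<t}\lambda^{t-1-k}p_k.$$
Divide by $d$ and sum over $t\in F$. There are three contributions.

- The initial term contributes at most $LV(x_0)/d\le4LQ\le4T$.
- The indices $k$ with $\vartheta_k\ge\pi/6$ contribute at most $(bL/d)\,m/\epsilon\le T$, by Lemma 10.
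- If $\vartheta_k<\pi/6$ and $t\in F$ with $t>k$, then $\theta>0$ and $t-1-k\ge j:=\lfloor\pi/(6\theta)\rfloor$. By Lemma 7 with $S=H\wedge\zeta$, these indices contribute at most
$$\lambda^j\frac{bL}d\sum_{k<H}p_k\le\lambda^jQ\,(\mathbb E\Pi+4LQ).$$

Now $h\ge\frac12\min\{L,\pi/\theta\}$ and $1/\theta\le2(j+1)$. Therefore $\lambda^j/(h\theta)\le4e^{-j/L}(1+j/L)\le4$. By Lemma 11, the third contribution is at most $10H^{2/3}T^{1/3}+4T$. Since $H\ge10^6T$,
$$\frac{\#F}2\le12009\,T+10H^{2/3}T^{1/3}\le\frac H8.\qquad∎$$

### 4.4. Proofs of Theorem 1 and Corollary 3

Let $[f]:=\inf_{u\in\mathbb C}\|f-u\|$ be the norm on the quotient of $\mathcal E$ by the constants, and put $R:=10^{18}T$. We first prove that
$$[f]\le R\,[f-wPf]\qquad\text{for all }f\in\mathcal E\text{ and }|w|=1. \tag{16}$$

*Case $w=1$.* Take $H=\lceil10^6T\rceil$, and let $f$ be real and nonconstant. By the intermediate value theorem, we can shift and rescale $f$ so that $\sup f/\sqrt\Omega=\sup(-f)/\sqrt\Omega=1$. Then $[f]\le\|f\|=1$, and $f$ takes both signs at extremal points.

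If (7) held, $a$ would be real, and one of these points would have $\vartheta_t=\pi$ for all $t$. This contradicts Proposition 12. Hence $\|f-Pf\|>s$.

Write $f-Pf=g'+u$ with $u$ constant. Apply $n^{-1}\sum_{k<n}P^k$ at a fixed point and let $n\to\infty$. By (6), $|u|\le\sqrt{1+\kappa}\,\|g'\|$. Thus $\|f-Pf\|\le3[f-Pf]$. Treating real and imaginary parts separately, we obtain for all $f\in\mathcal E$
$$[f]\le(6/s)\,[f-Pf]\le2\cdot10^{11}\,T\,[f-Pf].$$

*Case $\theta\le10^{-12}/T$.* The previous case gives
$$[f-wPf]\ge[f-Pf]-\theta[Pf]\ge3\cdot10^{-12}[f]/T.$$

*Case $\theta>10^{-12}/T$.* Take $H=\lceil3\cdot10^{13}T\rceil$, so that $H\theta>8\pi$ and $1/s\le R$. If (7) held, Proposition 12 would give $a\ne0$ and $\sum_{t<H}\cos\vartheta_t\ge H/8$. But this sum is at most $|\sum_{t<H}w^t|\le\pi/\theta<H/8$. Hence $\|f\|\le R\|f-wPf\|$ for all $f$. Since $I-wP$ maps the constants onto themselves, (16) follows.

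*From (16) to Theorem 1.* Let $\bar P$ be the operator induced on the quotient. It is power bounded, so its spectrum lies in the closed unit disc. Boundary points of the spectrum are approximate eigenvalues, so (16) excludes the unit circle. It also gives $\|(I-w\bar P)^{-1}\|\le R$ for $|w|=1$.

By a Neumann series, $I-z\bar P$ is invertible for $|z|\le1+1/(3R)$, and its inverse has norm at most $2R$ on the boundary circle. Cauchy's formula yields
$$\|\bar P^n\|\le2R\,e^{-n/(4R)}.$$

Let $\bar V=V(x)\vee V(x')$ and $n_0=\lceil L\log\bar V\rceil$. By (6), $P^{n_0}\Omega\le1+2\kappa$ at $x$ and at $x'$. For $|f|\le1$ and $n\ge n_0$, it follows that
$$|P^nf(x)-P^nf(x')|\le2\sqrt{1+2\kappa}\,[P^{n-n_0}f]\le5R\,\beta^{n_0-n}.$$
The final bound is trivial for $n<n_0$. Since $\beta^{n_0}\le2\bar V^\tau$ and $10R=cT$, Theorem 1 is proved. ∎

*Proof of Corollary 3.* The argument parallels Fort (2002, Theorem 10(ii)). For $\mu_n=P^n(x,\cdot)-P^n(x',\cdot)$, (1) gives
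$$\|\mu_{n+1}\|_V\le\lambda\|\mu_n\|_V+b\|\mu_n\|_{\rm TV}.$$
Iterate, insert Theorem 1, and use $\sum_{k<n}\lambda^{n-1-k}\beta^{-k}\le\beta^{-n}/(\beta^{-1}-\lambda)\le2L\beta^{-n}$. ∎

## REFERENCES

BAXENDALE, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

BEDNORZ, W. (2013). The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481.

DOUC, R., MOULINES, E. and ROSENTHAL, J. S. (2004). Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.* **14** 1643–1665.

FORT, G. (2002). Computable bounds for $V$-geometric ergodicity of Markov transition kernels. Preprint, LMC-IMAG, Grenoble.

HAIRER, M. and MATTINGLY, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

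JERISON, D. C. (2019). Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

MEYN, S. P. and TWEEDIE, R. L. (1994). Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.* **4** 981–1011.

QIN, Q. and HOBERT, J. P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.* **31** 1633–1659.

ROBERTS, G. O. and ROSENTHAL, J. S. (2001). Small and pseudo-small sets for Markov chains. *Stoch. Models* **17** 121–145.

ROBERTS, G. O. and TWEEDIE, R. L. (1999). Bounds on regeneration times and convergence rates for Markov chains. *Stochastic Process. Appl.* **80** 211–229.

ROSENTHAL, J. S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.* **90** 558–566.

TAGHVAEI, A. and MEHTA, P. G. (2020). On the Lyapunov Foster criterion and Poincaré inequality for reversible Markov chains. arXiv:2005.08145.
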